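# A Trichotomy for Linear Bilevel Problems with Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the leader of an optimistic linear bilevel problem changes the follower's constraint matrix, then an optimal solution need not exist, and small perturbations need not restore it. We determine which ways of changing the matrix allow this, assuming a compact leader set and a bounded follower problem. In two families of models, exactly one of three cases occurs. Either every feasible instance has a solution; or non-attainment occurs but survives only finitely many scalar right-hand side relaxations; or some instance remains feasible and unsolvable under all small $C^1$ perturbations of the follower's data, combined with small changes of the leader's cost and constraints. The first family has a prescribed continuous semialgebraic dependence on the leader, an arbitrary constant term, and at least two follower variables. Here, the third case is avoided exactly if the matrix stays in a finite union of curves and projective copies of the classic right-hand side model. The second family describes counterfactual explanations for a given matrix with given mutable entries, variables in the unit box, and an arbitrary right-hand side. Here, a rank condition decides the case. If only the signs of the matrix are given, the first case can be recognized in polynomial time, while recognizing the third is NP-complete.

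*2020 Mathematics Subject Classification.* 90C31, 90C26, 90C05, 49J53.

*Key words and phrases.* Bilevel optimization, Existence of solutions, Irreparability, Counterfactual explanations, Sign patterns.

## 1. Introduction

In bilevel optimization, a leader optimizes over the optimal responses of a follower. We consider optimistic problems of the form

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in\Theta,\quad y\in\operatorname*{argmin}_{y'\in Y}\{e(x)^\top y' : A(x)y'\le b(x)\}, \tag{1}$$

where $X\subset\mathbb R^p$ is compact, $Y\subset\mathbb R^q$ is a polytope, and $A(x)\in\mathbb R^{m\times q}$. If $A$ is constant, the leader only translates the follower's constraints, and the existence theory is classic (Beck et al. 2026). If $A$ depends on $x$, the constraints rotate. This happens for counterfactual explanations (CEs), where one seeks the smallest change of the data of a linear program that moves an optimal solution into a desired set $\Theta$ (Kurtz et al. 2026; Lefebvre and Schmidt 2026). Kurtz et al. already observed that a smallest change need not exist.

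Our starting point is the work of Daniilidis et al. (2026). They prove that relaxing all follower inequalities restores existence if the follower is feasible for every $x\in X$. They also give examples that are *irreparable*: non-attainment persists under small perturbations of selected data. They leave open whether this extends to perturbations of the leader's constraints, the follower's objective, or an $x$-dependent right-hand side. Behind their examples lies a larger question. Which rotations, if any, admit an existence theory like that of translations?

Continuity of parametric linear systems has a long history. Rank conditions go back to Dantzig et al. (1967); see the review by Wets (1985). Luo and Tseng (1994) study Hoffman constants under matrix perturbations, and Garajová and Hladík (2019) give sufficient conditions for the optimal set of an interval linear program to be closed. In bilevel optimization, Jongen and Shikhman (2012) describe generic feasible sets for one leader variable, and Allende and Still (2013) study generic Fritz John reformulations. Jiang et al. (2026) show that lower-level regularity at every $x$ is not prevalent, and Boveroux et al. (2026) determine the complexity of optimizing the value function over a scalar matrix parameter. To our knowledge, no earlier work classifies models by whether they contain irreparable instances.

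We call a class of instances a *model* and distinguish three types; see Definition 2.3. In Type I, every feasible instance has a solution. In Type II, this fails, but for each instance only finitely many shifts $b+\delta\mathbf 1$ give a feasible problem without a solution. In Type III, some instance is irreparable even if the data of both levels are perturbed simultaneously. Our results show that, in two broad families, nothing lies between these types.

1. In Section 2, we prove existence along curves of matrices and along *hinge spaces*, which are projective copies of the translation model. Finitely many shifts $\delta$ have to be excluded, but the follower may be infeasible for some leader decisions.
2. In Section 3, we give a local condition on the constraints under which suitable objectives yield an irreparable problem. The perturbations include all those left open by Daniilidis et al. (2026).
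3. In Section 4, we prove that the models of Section 2 are the only repairable ones, for every continuous semialgebraic dependence with an arbitrary constant term and $q\ge2$. In particular, an affine model is of Type III unless it has at most one effective parameter or lies in a hinge space.
4. In Section 5, we determine the type of every CE model with a given matrix, given open ranges of independently mutable entries, $Y=[0,1]^q$, and an arbitrary right-hand side. For sign patterns, the criterion becomes graph-theoretic, and we determine its complexity.

Section 6 concludes.

## 2. Existence of Solutions along Hinges and Curves

We collect the follower's constraints in $Z=[A\mid b]\in\mathbb R^{m\times(q+1)}$ and write $\hat y:=(y,-1)$, so that $Z\hat y=Ay-b$. The $i$th row of $Z$ is $Z_i$. We set $[m]:=\{1,\dots,m\}$ and

$$K(Z):=\{y\in Y: Z\hat y\le0\},\qquad Z^\delta:=[A\mid b+\delta\mathbf 1].$$

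The *$\delta$-relaxation* of an instance, for $\delta\in\mathbb R$, replaces $Z(x)$ by $Z(x)^\delta$.

**Assumption 2.1.** Every instance of (1) satisfies the following:

- (i) $X$ is compact, $Y$ is a non-empty polytope, and $\Theta$ is closed;
- (ii) $Z(\cdot)$ and $e(\cdot)$ are continuous on $X$;
- (iii) $F:X\times\mathbb R^q\to\mathbb R$ is lower semicontinuous (lsc).

We call a problem *defective* if it is feasible but has no optimal solution.

**Definition 2.2.** Consider an instance in which $X$ is a polytope and $Z,e$ are $C^1$ on an open set $V\supset X$. Suppose that it has one of two forms:

- (L) $F$ is linear and $\Theta=\mathbb R^q$;
- (CE) $F(x,y)=\|x-x^0\|$ for some norm, and $\Theta$ is a half-space.

An *$\varepsilon$-perturbation* makes all of the following changes at once.

- To $Z$, to $e$, and to the coefficients and right-hand sides of the inequalities defining $Y$ and $\Theta$, it adds $C^1$ functions of $x$ whose values and first derivatives are bounded by $\varepsilon$ on $V$.
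- To $F$, it adds an $\varepsilon$-Lipschitz function, of $(x,y)$ in form (L) and of $x$ in form (CE).
- It replaces $X$ by a compact convex set at Hausdorff distance at most $\varepsilon$.

The instance is *fully irreparable* if, for some $\varepsilon>0$, all its $\varepsilon$-perturbations are defective.

**Definition 2.3.** A model is of

- *Type I* if none of its instances is defective;
- *Type II* if some instance is defective, but every instance has only finitely many defective $\delta$-relaxations;
- *Type III* if it contains a fully irreparable instance.

The types exclude each other. If $\Theta=\mathbb R^q$, positive relaxations preserve feasibility. In Type II, all sufficiently small positive relaxations of such a feasible instance therefore have a solution.

We call a set $\mathcal Z$ of matrices *regular* if $K$ is lsc relative to $\mathcal Z\cap\operatorname{dom}K$. Subsets of regular sets are regular. The next lemma is the usual argument of Berge's theorem.

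**Lemma 2.4.** *If $Z(X)$ is a finite union of compact regular sets, then the instance is not defective.*

*Proof.* Take a minimizing sequence. Along a subsequence, $(x_\nu,y_\nu)\to(x,y)$ and all $Z(x_\nu)$ lie in one of the sets, which then contains $Z(x)$. Clearly, $y\in K(Z(x))\cap\Theta$. Every $y'\in K(Z(x))$ is a limit of points of $K(Z(x_\nu))$, so $e(x)^\top y\le e(x)^\top y'$. Hence, $(x,y)$ is feasible, and it is optimal because $F$ is lsc. $\square$

Let $I(Z)$ be the set of rows that hold with equality on all of $K(Z)$. The following lemma is related to the rank conditions of Dantzig et al. (1967) and Daniilidis et al. (2026, Theorem 3.1).

**Lemma 2.5.** *Let $Z\in\mathcal Z\cap\operatorname{dom}K$. Suppose that, for all $y,z\in K(Z)$, there is $\kappa>0$ with*

$$(Z'-Z)_i(\kappa\hat y-\hat z)=0\qquad\text{for all }Z'\in\mathcal Z,\ i\in I(Z).$$

*Then $K$ is lsc at $Z$ relative to $\mathcal Z\cap\operatorname{dom}K$. In particular, this holds if $I(Z)=\emptyset$.*

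*Proof.* Let $Z^{(\nu)}\to Z$ in $\mathcal Z\cap\operatorname{dom}K$. It suffices to approximate each relative interior point $y$ of $K(Z)$ along a subsequence. Choose $z_\nu\in K(Z^{(\nu)})$. We may assume that $z_\nu\to z\in K(Z)$. Put $y_\nu:=y+(z_\nu-z)/\kappa$. Then $y_\nu\to y$, and for $i\in I(Z)$,

$$\kappa Z^{(\nu)}_i\hat y_\nu=Z_i^{(\nu)}\hat z_\nu+Z_i(\kappa\hat y-\hat z)=Z_i^{(\nu)}\hat z_\nu\le0 .$$

The same computation applies to each inequality of $Y$ that is an equality on $K(Z)$. All other inequalities are strict at $y$. Thus, $y_\nu\in K(Z^{(\nu)})$ for large $\nu$. $\square$

A *hinge space* is a set

$$\mathcal H=\{Z^0+\zeta w^\top:\zeta\in\mathbb R^m\},\qquad w\in\mathbb R^{q+1}\setminus\{0\}.$$

All constraints in $\mathcal H$ pivot on one common *hinge* $\{y:w^\top\hat y=0\}$. If $w$ is the last unit vector, the hinge is at infinity, and we recover translations. In general, dividing by $w^\top\hat y$ turns $\zeta$ into a right-hand side on either side of the hinge. This is the projective transformation of Charnes and Cooper (1962).

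**Proposition 2.6.** *The set $\mathcal H^\delta:=\{Z^\delta:Z\in\mathcal H\}$ is regular for every real $\delta$ different from*

$$\delta^*:=\inf\Big\{\max_i\, Z^0_i\hat y: y\in Y,\ w^\top\hat y=0\Big\}\in\mathbb R\cup\{+\infty\}.$$

*Proof.* If $\delta>\delta^*$, some point of $Y$ on the hinge satisfies all rows of all $Z\in\mathcal H^\delta$ strictly, so $I(Z)=\emptyset$. If $\delta<\delta^*$, the convex set $K(Z)$ misses the hinge. Lemma 2.5 then applies with $\kappa=w^\top\hat z/w^\top\hat y>0$. $\square$

By a *curve* we mean a semialgebraic set of matrices of dimension at most one.

**Proposition 2.7.** *If $\mathcal C$ is a curve, then $\mathcal C^\delta$ is regular for all but finitely many $\delta$.*

*Proof.* For $Z\in\mathcal C$, let $h(Z):=\min_{y\in Y}\max_i Z_i\hat y$, and let $Q(Z)$ be the set of minimizers. A closed-valued semialgebraic set-valued map is continuous outside a subset of its domain of smaller dimension (Daniilidis and Pang 2011, Theorem 28). Hence, $Q$ is continuous on $\mathcal C$ outside a finite set $E$.

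Let $\delta\notin h(E)$. We have $K(Z^\delta)\ne\emptyset$ if and only if $h(Z)\le\delta$. If $h(Z)<\delta$, then $I(Z^\delta)=\emptyset$. If $h(Z)=\delta$, then $Z\notin E$ and $K(Z^\delta)=Q(Z)$. Moreover, $Q(Z')\subseteq K(Z'^{\,\delta})$ whenever the latter set is non-empty. Thus, $K$ inherits lower semicontinuity at $Z^\delta$ from $Q$. $\square$

## 3. A Criterion for Full Irreparability

In this section, we list all follower constraints, including those of $Y$, as $g_l(x,y)\le0$ for $l=0,\dots,N$. They are affine in $y$ and $C^1$ in $x$ near a point $\bar x$. The constraint $g_0$ is one of the rows of $Z$. We put

$$P(x):=\{y:g_l(x,y)\le0,\ l=1,\dots,N\},\qquad \bar K:=K(Z(\bar x)).$$

**Definition 3.1.** The point $\bar x$ is a *twist* if $\bar K\neq\emptyset$ and the following conditions hold for some affine function $t$ on $\mathbb R^q$ and some $L=\sum_l\lambda_lg_l$ with $\lambda\ge0$ and $\lambda_0=1$:

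- (T1) $L(\bar x,\cdot)\equiv0$ and $\min_{\bar K}t=0<\max_{\bar K}t$;
- (T2) at every point of $\bar K$, the active constraints among $g_1,\dots,g_N$ have linearly independent normals;
- (T3) there are linearly independent $u,v\in\mathbb R^p$ such that $\nabla_xL(\bar x,y)=t(y)u-v$ for all $y\in\bar K$.

The prototype is the constraint $x_1y\le x_2$ with $y\in[0,1]$ at $\bar x=0$. For $x_1>0$, the leader can keep a follower who maximizes $y$ at $y=0$. At $x=0$, this is no longer possible. This is the mechanism of Daniilidis et al. (2026, Theorem 4.6). We show that every twist contains it in a stable way, whatever the dimension of $\bar K$.

**Theorem 3.2.** *Let $\bar x$ be a twist, and let the follower maximize $t$.*

*(i) For every norm, there is a fully irreparable instance of form (CE). At its nominal point $x^0\in X$, the follower satisfies Slater's condition and has no optimal solution in $\Theta$.*

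*(ii) If $\bar K$ is a segment, there is also a fully irreparable instance of form (L).*

*In both cases, $X$ can be chosen in any neighborhood of $\bar x$.*

*Proof.* By (T1), $g_0(\bar x,\cdot)\ge0$ on the polytope $P(\bar x)$, and $\bar K$ is the face on which it vanishes. By (T2), $P(\bar x)$ has a Slater point. Fix $\theta_1>0$ smaller than every positive value of $t$ at a vertex of $\bar K$. Fix $n,n'\in\mathbb R^p$ with

$$u^\top n=v^\top n'=1,\qquad v^\top n=u^\top n'=0 .$$

We choose, in this order and each sufficiently small, a number $\eta\in(0,\theta_1/4)$, a ball $V_0$ around $\bar x$, a number $\tau>0$, and $\varepsilon>0$. Constants in $O(\cdot)$ depend neither on these choices nor on the perturbation.

Consider an $\varepsilon$-perturbation, and mark its data by a tilde. The follower maximizes an affine function $\tilde t(x,\cdot)$, whose value we call the *level*. By "in the limit" we mean as $(x,\varepsilon)\to(\bar x,0)$, uniformly over all perturbations. In the limit, $\tilde P(x)\to P(\bar x)$ in the Hausdorff distance, because $P(\bar x)$ is bounded and has a Slater point. Of $\tilde t$, we only use that it tends to $t$ and has a bounded $x$-derivative, uniformly for bounded $y$. Define

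$$\Phi(x,\theta):=\min\{\tilde g_0(x,y):y\in\tilde P(x),\ \tilde t(x,y)=\theta\}\in\mathbb R\cup\{+\infty\}.$$

This function is convex and polyhedral in $\theta$. The follower can reach level $\theta$ if and only if $\Phi(x,\theta)\le0$.

**Claim 1:** *For $x\in V_0$, we have $\Phi(x,\theta)=\theta s(x)-r(x)$ on $T:=[\eta/4,\theta_1]$, where $s,r\to0$ in the limit.*

Approximate two points of $\bar K$ with minimal and maximal $t$ by points of $\tilde P(x)$, and take convex combinations. This bounds $\Phi(x,\cdot)$ on $T$ from above by a quantity that tends to zero. Since also $\min_{\tilde P(x)}\tilde g_0(x,\cdot)\to0$, we get $\Phi(x,\cdot)\to0$ uniformly on $T$.

A breakpoint $\theta\in T$ of $\Phi(x,\cdot)$ is the level of a vertex $y$ of $\tilde P(x)$ with $\tilde g_0(x,y)=\Phi(x,\theta)$. A limit of such vertices lies in $\bar K$, has its $t$-value in $T$, and has at least $q$ active constraints among $g_1,\dots,g_N$. By (T2), it is a vertex of $\bar K$. This contradicts the choice of $\theta_1$.

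**Claim 2:** *The functions $s(x)-u^\top x$ and $r(x)-v^\top x$ are $\eta$-Lipschitz on $V_0$.*

We use the marginal value argument of linear programming (Williams 1963). Fix $\theta\in\{\theta_1/2,\theta_1\}$, and let $y(x)$ attain $\Phi(x,\theta)$. By duality, there are $\lambda(x)\ge0$ with $\lambda_0(x)=1$ and $\mu(x)\in\mathbb R$ such that

$$\ell_x(\xi,y):=\sum_l\lambda_l(x)\tilde g_l(\xi,y)+\mu(x)\big(\tilde t(\xi,y)-\theta\big)$$

satisfies $\ell_x(x,\cdot)\equiv\Phi(x,\theta)$.

Any limit $(\lambda',\mu')$ of these multipliers, scaled to unit length, satisfies

$$\sum_l\lambda'_lg_l(\bar x,\cdot)+\mu'(t-\theta)\equiv0.$$

On $\bar K$, the sum is nonpositive and $t-\theta$ takes both signs. Hence, $\mu'=0$, and $\lambda'$ is supported on constraints that are active on all of $\bar K$. Now (T2) gives $\lambda'=\lambda_0'\lambda$. It follows that $(\lambda(x),\mu(x))\to(\lambda,0)$ in the limit.

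For $x,x'\in V_0$, the mean value theorem gives a point $\xi$ between them with

$$\Phi(x',\theta)-\Phi(x,\theta)\ge\ell_x(x',y(x'))-\ell_x(x,y(x'))=\nabla_\xi\ell_x(\xi,y(x'))^\top(x'-x).$$

The point $y(x')$ approaches $\bar K\cap\{t=\theta\}$, so this gradient tends to $\theta u-v$ by (T3). Exchanging $x$ and $x'$ shows that $\Phi(x,\theta)-(\theta u-v)^\top x$ has an arbitrarily small Lipschitz constant if $V_0$ and $\varepsilon$ are small. The claim follows because $s$ and $r$ are fixed linear combinations of $\Phi(\cdot,\theta_1/2)$ and $\Phi(\cdot,\theta_1)$.

**Claim 3:** *Let $x\in V_0$.*

- *(a) If $s(x)>0$ and $r(x)=\frac\eta2s(x)$, then the follower's optimal level is $\eta/2$.*
- *(b) If the follower is feasible with optimal level $\theta\le2\eta$, then $s(x)>0$ and $|r(x)|\le2\eta s(x)$.*

Part (a) follows from Claim 1 and convexity. In (b), we have $\Phi(x,\theta)\le0$ and $\Phi(x,\theta')>0$ for all $\theta'>\theta$. If $s(x)\le0$, convexity would give $\Phi(x,\theta)\ge\Phi(x,\theta_1)>0$. Thus, $s(x)>0$. Letting $\theta'\searrow2\eta$ yields $r(x)\le2\eta s(x)$. Finally, convexity gives $\theta s(x)-r(x)\le\Phi(x,\theta)\le0$. Here, $\theta\ge-\eta$, because all follower-feasible points are close to $\bar K$. Hence, $r(x)\ge-\eta s(x)$.

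**The leader's problem.** Put $x^0:=\bar x-\tau n$ and $\omega:=2\|n\|+1$. Let $B(\varrho)$ be the closed ball of radius $\varrho$ around $x^0$, and take $\tau$ so small that $B(4\omega\tau)\subset V_0$. Let $X$ be a polytope between $B(2\omega\tau)$ and $B(3\omega\tau)$. For small $\varepsilon$, we have $B(\omega\tau)\subseteq\tilde X\subseteq B(4\omega\tau)$ and $|s(\bar x)|,|r(\bar x)|\le\eta\tau$. By Claim 2,

$$s(x^0)=-\tau+O(\eta\tau),\qquad r(x^0)=O(\eta\tau). \tag{2}$$

The points $\bar x+\tau n+\beta n'$ with $|\beta|\le\tau/\|n'\|$ lie in $\tilde X$. At these points, $s=\tau+O(\eta\tau)$ and $r=\beta+O(\eta\tau)$. By the intermediate value theorem and Claim 3(a),

$$\text{some point of }\tilde X\text{ has optimal level }\eta/2. \tag{3}$$

Let $f(x)$ be either $\|x-x^0\|$ or $u^\top(x-x^0)$.

**Claim 4:** *Let $x\in\tilde X$ satisfy $\sigma:=s(x)>0$ and $|r(x)|\le2\eta\sigma$, and let $\theta\in[0,2\eta]$. Then there is $x'\in\tilde X$ with*

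$$s(x')>0,\qquad r(x')=\theta s(x'),\qquad\|x'-x\|=O(\sigma),\qquad f(x')\le f(x)-c_0\sigma,$$

*where $c_0>0$ does not depend on $\eta,\tau,\varepsilon$.*

Put $\xi:=(x-x^0)/\tau$. Then $\|\xi\|\le4\omega$ and $\sigma=O(\tau)$. Claim 2 and (2) give $u^\top\xi\ge1/2$ and $v^\top\xi=O(\eta)$. In particular, $f(x)\ge c_1\tau$ for a constant $c_1>0$. Fix a constant $c>0$ so small that always $h:=c\sigma/\tau\le1$ and $c\,u^\top\xi\le1/2$. For $|\beta|\le c\sigma/\|n'\|$, put

$$x_\beta:=x-c\sigma\xi+\beta n'=(1-h)x+h\,(x^0+\beta n'/h).$$

Since $\|\beta n'/h\|\le\tau$, convexity gives $x_\beta\in\tilde X$. By Claim 2,

$$\sigma/4\le s(x_\beta)\le2\sigma,\qquad r(x_\beta)-\theta s(x_\beta)=\beta+O(\eta\sigma).$$

The last expression therefore vanishes for some $\beta=O(\eta\sigma)$. Let $x'$ be this $x_\beta$. As $f$ is Lipschitz and positively homogeneous about $x^0$,

$$f(x')\le(1-h)f(x)+O(\eta\sigma)\le f(x)-cc_1\sigma+O(\eta\sigma).$$

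For small $\eta$, the claim holds with $c_0=cc_1/2$.

**Proof of (i).** Take $F=\|x-x^0\|$ and $\Theta=\{y:t(y)\le\eta\}$. Among follower-feasible points, those of level $\eta/2$ satisfy the perturbed inequality of $\Theta$, and those of level above $2\eta$ violate it. By (3), the perturbed problem is feasible.

Let $(x,y)$ be any feasible point. Claims 3(b) and 4, with $\theta=\eta/2$, give a point $x'$, which is feasible by Claim 3(a). Its perturbed cost is lower by at least $c_0\sigma-O(\varepsilon\sigma)>0$. Hence, no feasible point is optimal.

Finally, (2) gives $\Phi(x^0,\theta_1)<0$. Thus, Slater's condition holds at $x^0$, and the optimal level there is at least $\theta_1>\eta$.

**Proof of (ii).** By (T2), exactly $q$ constraints of $P(\bar x)$ are active at the endpoint of $\bar K$ with $t=0$. This vertex and the edge $\bar K$ persist under perturbation. We obtain a vertex $z(x)$ of $\tilde P(x)$ and an edge direction $d(x)$, scaled so that it raises the level by one. Both are $C^1$ with uniformly bounded derivatives. Subtracting $\tilde t(x,z(x))$ from $\tilde t$, we may assume from the start that $z(x)$ has level zero.

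The function $g_0(\bar x,\cdot)$ increases strictly along the other $q-1$ edges at the vertex. Hence, the slopes of $\tilde g_0(x,\cdot)$ along these edges stay bounded away from zero, while its slope $s(x)$ along $d(x)$ tends to zero. This has two consequences. First, for $\theta\in[0,\theta_1]$, the point $z(x)+\theta d(x)$ is the unique minimizer in the definition of $\Phi(x,\theta)$, so the formula in Claim 1 holds on $[0,\theta_1]$. Second, if $s(x)>0$, then $z(x)$ minimizes $\tilde g_0(x,\cdot)$ on $\tilde P(x)$, so the optimal level of a feasible follower is nonnegative. Together with Claim 3(b), this shows that the responses of level at most $2\eta$ are exactly the points

$$y=z(x)+\theta d(x)\quad\text{with}\quad s(x)>0,\quad r(x)=\theta s(x),\quad\theta\in[0,2\eta]. \tag{4}$$

Take $F(x,y)=u^\top x+\eta\,t(y)$, up to an additive constant, and let $\tau$ and $\varepsilon$ be small compared with $\eta^2$. By (3), the perturbed problem is feasible. Moreover, its objective differs from a constant plus $\eta\tilde t$ by $O(\tau+\varepsilon)$. Hence, (3) also shows that an optimal point has level $\theta\le2\eta$ and is of the form (4).

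Apply Claim 4 with this $\theta$. By (4), $y':=z(x')+\theta d(x')$ is a response to $x'$, and $\|y'-y\|=O(\sigma)$. The perturbed objective drops by at least $c_0\sigma-O(\eta\sigma)-O(\varepsilon\sigma)>0$, a contradiction. $\square$

## 4. The Classification of Prescribed Rotations

Let $U\subseteq\mathbb R^p$ be non-empty, open, connected, and semialgebraic. Let $G:U\to\mathbb R^{m\times(q+1)}$ be continuous and semialgebraic. The *model of $G$* consists of all instances with $X\subset U$ and

$$Z(x)=Z^0+G(x).$$

The constant matrix $Z^0$ and the data $X,Y,\Theta,e,F$ are arbitrary, subject to Assumption 2.1.

**Theorem 4.1.** *Let $q\ge2$.*

*(i) If the first $q$ columns of $G$ are constant, the model is of Type I.*

*(ii) If they are not constant, but $G(U)$ is contained in the union of a curve and finitely many hinge spaces, the model is of Type II.*

*(iii) In all other cases, the model is of Type III. It then contains fully irreparable instances with $Y=[0,1]^q$, both of form (L) and, for every norm, of form (CE).*

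*Proof.* In case (i), $Z(X)$ lies in a hinge space with $\delta^*=+\infty$. Thus, Proposition 2.6 and Lemma 2.4 apply.

For the other cases, we use cell decomposition (van den Dries 1998). There is a dense open semialgebraic set $U'\subseteq U$ on which $G$ is $C^2$ and the derivative $DG$ has locally constant rank. It has finitely many connected components.

**Case (ii).** The closure of a curve is a curve, and translates of curves and hinge spaces are of the same kind. By Lemma 2.4 and Propositions 2.6 and 2.7, every instance has only finitely many defective relaxations.

It remains to find a defective instance. The first $q$ columns of $G$ have a nonzero derivative somewhere on $U'$. Otherwise, they would take finitely many values on $U$ and hence be constant. So there are $\bar x\in U'$, a direction $n$, and a row $i$ such that $t(y):=(DG_i(\bar x)n)^\top\hat y$ is not constant.

Let $Y$ be a cube centered at a zero of $t$, and put $t^*:=\max_Yt>0$. Choose $Z^0$ so that row $i$ vanishes at $\bar x$ and the other rows are slack on $Y$. At $x=\bar x+\sigma n$, row $i$ reads $\sigma\,(t(y)+o(1))\le0$, uniformly on $Y$ as $\sigma\to0$. Let the follower maximize $t$, and let $\Theta=\{t\le t^*/2\}$. On a short interval $|\sigma|\le\sigma_0$, the leader's feasible decisions are exactly those with $\sigma>0$. The objective $\sigma$ has no minimum there.

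**Case (iii).** We proceed in two steps.

**Claim 1:** *There are $\bar x\in U'$ and rows $i,i'$, possibly equal, such that $D(G_i+G_{i'})(\bar x)$ has rank at least two.*

Suppose not, and consider a component $C$ of $U'$. If $DG$ has rank at most one on $C$, then $G(C)$ is a curve. Assume that the rank is at least two.

At each point of $C$, we can write $DG_i=w_i\alpha_i^\top$ with $w_i\in\mathbb R^{q+1}$ and $\alpha_i\in\mathbb R^p$. For any two nonzero such maps, the $w_i$ are parallel or the $\alpha_i$ are parallel, since otherwise their sum has rank two. As $DG$ has rank at least two, there are two nonzero maps, say the first two, with $\alpha_1,\alpha_2$ independent. Then $w_1$ and $w_2$ are parallel. Every other nonzero $\alpha_i$ is independent of $\alpha_1$ or of $\alpha_2$. Hence, $DG_i=w\alpha_i^\top$ for all $i$ with one vector $w\ne0$.

Locally, we can take for $w$ a fixed directional derivative of $G_1$. Then $w$ and all $\alpha_i$ are $C^1$. The symmetry of second derivatives gives, for all directions $\xi,\xi'$,

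$$(\alpha_i^\top\xi')\,\partial_\xi w-(\alpha_i^\top\xi)\,\partial_{\xi'}w\in\mathbb Rw .$$

For $i=1,2$, it follows that $\partial_\xi w\in\mathbb Rw$ whenever $\alpha_i^\top\xi=0$. These two hyperplanes span $\mathbb R^p$. Thus, the line $\mathbb Rw$ is constant on $C$, and $G(C)$ lies in a hinge space.

By continuity and density, $G(U)$ is now covered by a closed curve and finitely many hinge spaces. This is excluded in case (iii).

**Claim 2:** *For $Y=[0,1]^q$ and a suitable $Z^0$, the point $\bar x$ is a twist and $\bar K$ is a segment.*

Choose independent vectors $w,w'$ in the range of $D(G_i+G_{i'})(\bar x)$. They define independent affine functions $\varphi=w^\top\hat y$ and $\psi=w'^\top\hat y$. These are dependent on an edge of $Y$ in the $k$th coordinate direction if and only if $w'_k\varphi-w_k\psi$ vanishes on that edge. If this held for all edges, then $w'_k\varphi-w_k\psi\equiv0$ for all $k\in[q]$. Independence would give $w_k=w_k'=0$ for all $k\in[q]$, making both functions constant, which is impossible. By the symmetries of the cube, we may thus assume that $\varphi$ and $\psi$ are independent on the edge $y_2=\dots=y_q=0$.

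If $i=i'$, choose $Z^0$ so that row $i$ at $\bar x$ reads $y_2+\dots+y_q\le0$. If $i\ne i'$, let rows $i$ and $i'$ at $\bar x$ read

$$y_2-a+y_3+\dots+y_q\le0,\qquad a-y_2\le0 .$$

Here, $a\in(0,1)$ is so small that $\varphi$ and $\psi$ remain independent on the segment $y_2=a$, $y_3=\dots=y_q=0$. Let all other rows be slack on $Y$.

In both cases, $\bar K$ is the indicated segment. Take row $i$ as $g_0$ and $t=y_1$. Let $L$ be the sum of the selected rows and of the lower bound constraints that are active along $\bar K$. Then (T1) and (T2) hold. On $\bar K$, the gradient $\nabla_xL(\bar x,y)$ has the form $y_1u-v$. Its inner products with two suitable directions are $\varphi$ and $\psi$, so $u$ and $v$ are independent. This proves (T3).

Theorem 3.2 now completes the proof. $\square$

**Corollary 4.2.** *Let $q\ge2$, and let $G$ be linear on $\mathbb R^p$ with range $\mathcal L$. The model is of Type III if and only if $\dim\mathcal L\ge2$ and the rows of the matrices in $\mathcal L$ span a space of dimension at least two.*

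*Proof.* A linear space of dimension at least two is not covered by a curve and finitely many proper affine subspaces. Hence, Theorem 4.1 excludes Type III exactly if $\dim\mathcal L\le1$ or $\mathcal L$ lies in one hinge space. $\square$

In particular, suppose that the leader controls a set of entries of $[A\mid b]$ independently. Then irreparable instances exist if and only if this set meets two columns. If the leader controls only a column $j\le q$, and possibly $e$, then Proposition 2.6 leaves at most one exceptional shift. It is computed by one linear program in which $y_j$ is fixed to zero.

## 5. The Classification for Counterfactual Explanations

Theorem 4.1 lets the constant term vary. In applications, the matrix is given and is often sparse or degenerate. We now classify such models.

### 5.1. Given Numerical Data

Let $Y=[0,1]^q$, and let $M\subseteq[m]\times[q+1]$ be a set of *mutable* positions, where column $q+1$ is the right-hand side. Fix a matrix $\bar A$. Let $\mathcal A$ be a non-empty relatively open subset of the affine space of $m\times q$ matrices that agree with $\bar A$ outside $M$. For example, each mutable coefficient may range over an open interval.

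The *model of $(\mathcal A,M)$* consists of all instances such that $A(x)\in\mathcal A$ on $X$ and $b_i(x)$ is constant whenever $(i,q+1)\notin M$. The values of these constants are arbitrary. We write $A_{R,J}$ for the submatrix with rows $R$ and columns $J$.

**Definition 5.1.** Let $A\in\mathcal A$ and $\lambda\in\mathbb R^m_+\setminus\{0\}$. Put

$$R:=\operatorname{supp}\lambda,\qquad J:=\{k\in[q]:(A^\top\lambda)_k=0\}.$$

For $j\in J$, we call $(\lambda,j)$ a *critical pair* of $A$ if column $j$ has a mutable entry in $R$ and

$$\operatorname{rank}A_{R,J\setminus\{j\}}=|R|-1 .$$

The pair is *coupled* if some column $k\ne j$ has a mutable entry in $R$ and satisfies either $k=q+1$ or $(A^\top\lambda)_k\le0$.

**Theorem 5.2.** *Consider the model of $(\mathcal A,M)$.*

*(i) If no $A\in\mathcal A$ has a critical pair, the model is of Type I.*

*(ii) If critical pairs exist but none is coupled, the model is of Type II. Every instance then has at most $2^m3^q$ defective relaxations.*

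*(iii) If some $A\in\mathcal A$ has a coupled critical pair, the model is of Type III. For every norm, it contains a fully irreparable instance of form (CE) in which $x$ is the vector of mutable entries.*

The perturbations in (iii) may also change immutable entries, including zeros.

*Proof.* Fix values of the immutable entries of $b$. Let $\mathcal Z$ be the set of all $[A\mid b]$ with these values and with $A\in\mathcal A$.

**Claim 1:** *If $K$ is not lsc at $Z=[A\mid b]$ relative to $\mathcal Z\cap\operatorname{dom}K$, then $A$ has a critical pair $(\lambda,j)$ with*

$$\lambda^\top b=\sum_{k=1}^q\min\{(A^\top\lambda)_k,0\}. \tag{5}$$

By Lemma 2.5 with $\kappa=1$, there is $(i,j)\in M$ with $i\in I(Z)$ and $j\le q$ such that $y_j$ is not constant on $K(Z)$. By duality, some nonnegative combination of the rows and bound constraints is the zero function and has positive weight on row $i$. All constraints in its support are equalities on $K(Z)$.

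Choose such a combination with minimal support. Then the normals in its support have only one linear dependence, up to scaling. Otherwise, there would be a dependence that does not involve row $i$. It would also be a dependence of the affine functions, since these vanish on $K(Z)$. Adding a multiple of it would reduce the support.

Let $\lambda$ be the vector of row weights. The support contains at most one bound for each variable. Hence, it contains a bound for $y_k$ exactly if $k\notin J$. On $K(Z)$, we have $y_k=0$ if $(A^\top\lambda)_k>0$ and $y_k=1$ if $(A^\top\lambda)_k<0$. This gives (5). Uniqueness of the dependence gives $\operatorname{rank}A_{R,J}=|R|-1$.

Finally, let $d$ be a difference of two points of $K(Z)$ with $d_j\ne0$. It vanishes outside $J$ and satisfies $A_{R,J}d_J=0$. Thus, $j\in J$, and deleting column $j$ does not lower the rank. This proves the claim.

Claim 1 and Lemma 2.4 prove (i).

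**Claim 2:** *If no critical pair is coupled, then $\mathcal Z^\delta$ is regular for all but at most $2^m3^q$ values of $\delta$.*

Suppose that $\mathcal Z^\delta$ is not regular. Claim 1 gives a critical pair that satisfies (5) with $b+\delta\mathbf 1$ in place of $b$. Scale it so that $\mathbf 1^\top\lambda=1$, and put $J':=\{k\in[q]\setminus\{j\}:(A^\top\lambda)_k\le0\}$. Since the pair is not coupled, $A_{R,J'}$ and $b_R$ are immutable. The rank condition determines $\lambda$ from $R$ and $J\setminus\{j\}\subseteq J'$. Then (5) determines

$$\delta=\sum_{k\in J'}(A^\top\lambda)_k-\lambda^\top b .$$

There are at most $2^m3^q$ triples $(R,J\setminus\{j\},J')$, which proves the claim.

**A right-hand side for a critical pair.** Given a critical pair of $A$, choose $y^\circ\in Y$ as follows. Put $y_j^\circ=0$, and choose $y^\circ_k\in(0,1)$ for $k\in J\setminus\{j\}$. For $k\notin J$, put $y_k^\circ=0$ if $(A^\top\lambda)_k>0$ and $y_k^\circ=1$ otherwise. Let $b_R:=(Ay^\circ)_R$, and make the remaining rows slack on $Y$. Then

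$$\lambda^\top(Ay-b)=\sum_{k\notin J}|(A^\top\lambda)_k|\,|y_k-y_k^\circ|\qquad\text{for }y\in Y. \tag{6}$$

Consequently, the feasible set is

$$\bar K=\{y\in Y:(Ay)_R=b_R,\ y_k=y_k^\circ\text{ for }k\notin J\}.$$

It contains $y^\circ$. It also contains a point with $y_j>0$, because column $j$ of $A_{R,J}$ is a combination of the other columns.

Now add a small scalar $x$ to a mutable entry $(i,j)$ with $i\in R$, and let the follower maximize $y_j$. For $x>0$, the point $y^\circ$ is feasible, and (6) forces $y_j=0$. For $x\le0$, the feasible set contains $\bar K$, so every response has $y_j>0$. With $F=x$ and $\Theta=\{y_j\le0\}$, the instance is defective. Together with Claim 2 and Lemma 2.4, this proves (ii).

**Claim 3:** *A coupled critical pair yields a twist.*

Suppose that a column $k\in J\setminus\{j\}$ has a mutable entry in $R$ and lies in the span of the columns of $A_{R,J\setminus\{j,k\}}$. Decrease this entry slightly, staying in $\mathcal A$. Then $k$ leaves $J$, and the pair remains critical and coupled. After finitely many steps, no such column is left.

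Construct $y^\circ$, $b$, and $\bar K$ as above. For each column $k\in J\setminus\{j\}$ with a mutable entry in $R$, the equations $A_{R,J}(y-y^\circ)_J=0$ now determine $y_k$ as an affine function of $y_j$. Thus, for every mutable position $(i,k)$ with $i\in R$, the coordinate $\hat y_k$ is an affine function of $y_j$ on $\bar K$.

Let $x$ be the vector of mutable entries, and let $\bar x$ be its present value. Take any row $i_0\in R$ as $g_0$, scale $\lambda$ so that $\lambda_{i_0}=1$, and put $t=y_j$. Adding to $\lambda^\top(Ay-b)$ the multiples of the bound constraints that cancel (6), we obtain a function $L$ with (T1).

We have $\partial L/\partial x_{(i,k)}=\lambda_i\hat y_k$. Hence, $\nabla_xL(\bar x,y)=y_ju-v$ on $\bar K$, where $-v$ is the gradient at $y^\circ$. At a mutable position $(i,j)$ with $i\in R$, the entry of $u$ is positive and that of $v$ is zero. For the column $k$ that makes the pair coupled, $\hat y_k^\circ\ne0$. Thus, $v\ne0$, and (T3) holds.

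It remains to arrange (T2). Let $R':=R\setminus\{i_0\}$. If $R'=\emptyset$, only bounds are involved and (T2) is clear. Otherwise, $A_{R',J\setminus\{j\}}$ has full row rank. Hence, $b_{R'}$ ranges over an open set as the free coordinates of $y^\circ$ vary. Suppose that (T2) fails at $y\in\bar K$, and let $B$ be the set of coordinates of $y$ in $\{0,1\}$. Then $A_{R',[q]\setminus B}$ does not have full row rank, and

$$b_{R'}\in A_{R',B}\{0,1\}^B+\operatorname{range}A_{R',[q]\setminus B}.$$

Altogether, these sets form a finite union of proper affine subspaces, which we avoid by the choice of $y^\circ$.

Theorem 3.2(i) now proves (iii). $\square$

**Example 5.3.** Consider the single row $a_1y_1+a_2y_2\le b$ with $a_2<0$. If $a_1$ keeps a fixed nonzero sign, the model is of Type I, even if all three entries are mutable. If $a_1$ can cross zero, the model is of Type II when only $a_1$ is mutable. It is of Type III as soon as $a_2$ or $b$ is mutable as well. The last case contains the constraint of Daniilidis et al. (2026, Theorem 4.6). $\diamond$

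### 5.2. Given Sign Patterns

Often the signs of the coefficients are part of the model, while their magnitudes are not. This is the viewpoint of qualitative matrix theory (Brualdi and Shader 1995).

Fix $\Sigma\in\{+,-,0\}^{m\times q}$, and assume that the mutable positions in the first $q$ columns are nonzero positions of $\Sigma$. The *model of $(\Sigma,M)$* consists of all instances with $Y=[0,1]^q$ in which $A(x)$ has sign pattern $\Sigma$ and only the entries in $M$ depend on $x$. It is a union of models from Section 5.1, so its type is the largest of their types.

A *conflict tree* is a tree on a non-empty set $R$ of rows whose edges are labeled by distinct columns from $[q]$. The two ends of each edge must have opposite signs in its label. A column $j\le q$ *closes* the tree if it is not a label, has both signs in $R$, and has a mutable entry in $R$.

**Theorem 5.4.** *The model of $(\Sigma,M)$ is of Type I if and only if no conflict tree is closed by a column. It is of Type III if and only if some conflict tree is closed by a column $j$, and some column $k\ne j$ has a mutable entry in $R$, where $k=q+1$ or column $k$ has a negative entry in $R$. Otherwise, it is of Type II.*

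*Proof.* Let $(\lambda,j)$ be critical for a matrix with pattern $\Sigma$. Column $j$ has a nonzero entry in $R$ and $(A^\top\lambda)_j=0$, so it has both signs in $R$. Likewise, a column $k\le q$ that makes the pair coupled has a negative entry in $R$.

For $k\in J$, the vector $(\lambda_ia_{ik})_{i\in R}$ has sum zero. It is therefore a combination of differences $\mathbf e_i-\mathbf e_{i'}$ of unit vectors with $a_{ik}>0>a_{i'k}$. Choose $|R|-1$ independent such vectors with $k\in J\setminus\{j\}$. By multilinearity of determinants, we can select one difference from each so that the selected differences are independent. They form a conflict tree on $R$, which $j$ closes.

Conversely, take a conflict tree closed by $j$, and let $\lambda$ be the indicator vector of $R$. In each label column, make the two entries of its edge close to $\pm1$ and all other entries in $R$ small, with sum zero over $R$. These columns approximate the incidence matrix of the tree and thus have rank $|R|-1$. Give column $j$ sum zero over $R$ as well. Then $(\lambda,j)$ is critical. If a column $k\le q$ as in the statement exists and is not a label, give it a negative sum. Whenever a column $k$ as in the statement exists, the pair is then coupled. Theorem 5.2 completes the proof. $\square$

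For instance, a model in which no column has both signs is of Type I. On the other hand, let a packing row and a covering row share two variables. If one of these four coefficients and one of the two right-hand sides are mutable, the model is of Type III.

**Corollary 5.5.** *Given $(\Sigma,M)$, Type I can be recognized in polynomial time. Recognizing Type III is NP-complete, even if $|M|=2$ and every row of $\Sigma$ has two nonzero entries.*

*Proof.* Type I fails exactly if, for some mutable position $(i,j)$ with $j\le q$ and some row $i'$ of opposite sign in column $j$, a conflict path joins $i$ to $i'$ without using the label $j$.

For given $i,i',j$, we use a standard matching construction. Take one vertex for each of $i$ and $i'$, and two adjacent vertices for every other row. Take two adjacent vertices $k^+,k^-$ for every column $k\in[q]\setminus\{j\}$. Join each vertex of a row to $k^+$ if the row is positive in column $k$, and to $k^-$ if it is negative. The edges within the pairs form a matching that misses only $i$ and $i'$. Its augmenting paths correspond to the required conflict paths. Thus, it suffices to test for a perfect matching, which takes polynomial time (Edmonds 1965).

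Type III is in NP by Theorem 5.4. For hardness, we use that the two vertex-disjoint paths problem in digraphs is NP-complete (Fortune et al. 1980). By joining the end of each path to the start of the other, so is deciding whether two given arcs $\alpha,\beta$ of a loopless digraph lie on a common simple directed cycle.

Let the columns be the vertices and the rows be the arcs, with $+$ at the tail and $-$ at the head. Let $j$ be the tail of $\alpha$, and put $M=\{(\alpha,j),(\beta,q+1)\}$. By Theorem 5.4, the model is of Type III exactly if $j$ closes a conflict tree that contains $\alpha$ and $\beta$.

Such a tree also contains an arc $\gamma$ with head $j$. All its degrees are at most two, and $\alpha$ and $\gamma$ have degree one because $j$ is not a label. Hence, it is a path from $\alpha$ to $\gamma$ in which the head of each arc is the tail of the next. Its labels are distinct and differ from $j$, so its arcs form a simple directed cycle through $\alpha$ and $\beta$. Conversely, every such cycle gives a tree of this kind. $\square$

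## 6. Conclusion

We classified two families of linear bilevel models with rotations. In both, either scalar relaxations remove non-attainment for all but finitely many shifts, or some instance is fully irreparable. For a prescribed continuous semialgebraic dependence with an arbitrary constant term and $q\ge2$, only curves and projective copies of the translation model are repairable. For counterfactual explanations on the unit box, the type is decided by critical pairs and, for sign patterns, by conflict trees.

The classification concerns models. Type III asserts that some instance is fully irreparable, not that a given one is. Pessimistic problems are not covered, and Section 5 does not treat tied mutable entries, such as those of an equality constraint.
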